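# A short proof of the empirical bounds on the Wasserstein distance under contractive optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papp and Sherlock showed that a difference of two plug-in estimators is conservative for the squared 2-Wasserstein distance when the optimal transport map is a contraction, and that the inequality reverses when the contraction runs the other way. We derive both statements from one first-order Taylor inequality, by generating every sample from the more dispersed distribution. The proof is self-contained. It dispenses with the inverse transport map, the convex conjugate and the duality theorems on which earlier arguments rest. It also applies to distributions without densities and to entropically regularized estimators.

*Keywords:* Bregman divergence, contraction, optimal transport, plug-in estimator, Wasserstein distance.

## 1 Introduction

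The plug-in estimator of the squared Wasserstein distance has a positive bias, which persists even when the two distributions coincide. Papp and Sherlock (2022) correct for this by subtracting the squared distance between two samples from the same distribution, and use the result to assess the convergence of Markov chains. Let $\hat\mu_n,\hat\mu_n'$ and $\hat\nu_n$ be independent empirical measures from continuous distributions $\mu,\mu$ and $\nu$ with finite second moments. Their Theorem 1 states that

$$\mathbb E\left[W_2^2(\hat\nu_n,\hat\mu_n)-W_2^2(\hat\mu_n',\hat\mu_n)\right]\ge W_2^2(\mu,\nu) \tag{1}$$

if the optimal transport map from $\nu$ to $\mu$ is a contraction, and that

$$\mathbb E\left[W_2^2(\hat\nu_n,\hat\mu_n)-W_2^2(\hat\mu_n',\hat\mu_n)\right]\le W_2^2(\mu,\nu) \tag{2}$$

if the optimal transport map from $\mu$ to $\nu$ is a contraction.

The original proof reduces each inequality in turn to an auxiliary transport problem. The shortest earlier route that we know of, noted in Appendix C.1 of the same paper, deduces (1) for compactly supported distributions with a smooth potential from a stability bound of Manole et al. (2021, Proposition 12). Balakrishnan and Manole (2025) give a streamlined and more general treatment of such bounds. Both routes pass to the convex conjugate of the Brenier potential, and then invoke the duality between smoothness and strong convexity.

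We work with the contraction alone, and never invert it. Inequalities (1) and (2) then become the two sides of one entrywise comparison of cost matrices. The pointwise estimate behind this comparison is classical in convex optimization (Nesterov, 2004, Theorem 2.1.5), and we include its short proof. Our contribution is the observation that this estimate, applied to two samples from the more dispersed distribution, gives the whole theorem with no further theory.

### 1.1 Wasserstein distances

For distributions $\mu,\nu$ on $\mathbb R^d$ with finite second moments, $W_2^2(\mu,\nu)$ is the infimum of $\mathbb E\|X-Y\|^2$ over all joint laws with $X\sim\mu$ and $Y\sim\nu$. A map $S$ is an *optimal transport map* from $\nu$ to $\mu$ if, for $Y\sim\nu$,

$$S(Y)\sim\mu\quad\text{and}\quad \mathbb E\|Y-S(Y)\|^2=W_2^2(\mu,\nu).$$

For the empirical measures of two lists $a=(a_1,\dots,a_n)$ and $b=(b_1,\dots,b_n)$, the definition of the distance reads

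$$W_2^2(a,b)=\min_P\sum_{i,j=1}^nP_{ij}\|a_i-b_j\|^2, \tag{3}$$

where $P$ ranges over the non-negative $n\times n$ matrices whose rows and columns each sum to $1/n$.

### 1.2 Overview of results

Suppose that $\varphi$ is convex and $S=\nabla\varphi$ is a contraction, and put $h(y)=\|y\|^2-2\varphi(y)$. Taylor's formula shows that, for all $y,y'\in\mathbb R^d$,

$$\|S(y)-S(y')\|^2\;\le\;\|y-S(y')\|^2-\left\{\|y'-S(y')\|^2+h(y)-h(y')\right\}\;\le\;\|y-y'\|^2. \tag{4}$$

Let $y$ and $y'$ run through two independent samples from $\nu$. From left to right, the three squared distances outside the braces are the costs of matching a $\mu$-sample to a $\mu$-sample, a $\nu$-sample to a $\mu$-sample, and a $\nu$-sample to a $\nu$-sample. The braces contribute the same amount to every matching, and this amount has mean $W_2^2(\mu,\nu)$. Minimizing and taking expectations therefore gives (1) from the left inequality, and (2), with the names of the distributions exchanged, from the right one.

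### 1.3 Organization of the paper

Section 2 states the theorem and examines its hypothesis. Section 3 compares the argument with earlier ones. The proofs are in Appendix A; that of the main theorem, in Appendix A.1, uses only the definitions.

### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean, and a *contraction* is a 1-Lipschitz map. A distribution is *continuous* if it has a Lebesgue density. Maps act on lists entry by entry, and inside $W_2$ a list stands for its empirical measure.

## 2 Two-sided bounds on the bias

### 2.1 Assumptions and main results

**Assumption 1** (Moments and independence). The distributions $\mu,\nu$ on $\mathbb R^d$ have finite second moments. The empirical measures $\hat\mu_n,\hat\mu_n'$ each consist of $n\ge1$ draws from $\mu$, and $\hat\nu_n,\hat\nu_n'$ each consist of $n$ draws from $\nu$. All draws are independent.

**Definition 1** (Contractive optimal transport). We write $\nu\overset{\mathrm{cot}}{\rightsquigarrow}\mu$ if there is a differentiable convex function $\varphi:\mathbb R^d\to\mathbb R$ whose gradient $S=\nabla\varphi$ is a contraction on $\mathbb R^d$ and an optimal transport map from $\nu$ to $\mu$.

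For continuous distributions this is the condition of Papp and Sherlock (2022, Definition 2 and Theorem 3(ii)), and $\varphi$ is the Brenier potential from $\nu$ to $\mu$.

**Theorem 1** (Bounds on the bias). *Let Assumption 1 hold. If $\nu\overset{\mathrm{cot}}{\rightsquigarrow}\mu$, then*

$$\mathbb EW_2^2(\hat\mu_n',\hat\mu_n)\;\le\;\mathbb EW_2^2(\hat\nu_n,\hat\mu_n)-W_2^2(\mu,\nu)\;\le\;\mathbb EW_2^2(\hat\nu_n',\hat\nu_n). \tag{5}$$

*In particular, (1) holds if $\nu\overset{\mathrm{cot}}{\rightsquigarrow}\mu$, and (2) holds if $\mu\overset{\mathrm{cot}}{\rightsquigarrow}\nu$.*

**Remark 1** (On the strength of the statement). Theorem 1 contains both halves of Theorem 1 of Papp and Sherlock (2022), for every $n$ and $d$. The supports may be unbounded, and $\varphi$ need not be twice differentiable or strictly convex. Their continuity assumption is not used; they anticipate in their Remark 4 that it can be removed.

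The same proof covers entropic regularization, an extension raised in Section 5.4 of their paper. For $\varepsilon\ge0$ and $P$ as in (3), with $0\log0=0$, define

$$C_\varepsilon(a,b)=\min_P\sum_{i,j=1}^nP_{ij}\left\{\|a_i-b_j\|^2+\varepsilon\log(n^2P_{ij})\right\}.$$

**Corollary 1** (Entropic estimators). *For every $\varepsilon\ge0$, Theorem 1 remains true when each $W_2^2$ between two samples is replaced by $C_\varepsilon$, the population quantity $W_2^2(\mu,\nu)$ being left unchanged.*

### 2.2 The role of the contractive assumption

Nothing in this subsection is needed to prove Theorem 1. We use the case $n=1$ to identify what any proof must establish, and on which set the map must be a contraction.

**Proposition 1** (Sample size one). *Let Assumption 1 hold with $n=1$, and let $S$ be any optimal transport map from $\nu$ to $\mu$. For independent $Y,Y'\sim\nu$, set $X=S(Y)$ and $X'=S(Y')$. The left side of (1) minus its right side equals*

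$$\mathbb E\left[(X-X')^T(Y-Y')-\|X-X'\|^2\right]. \tag{6}$$

**Remark 2** (On the analytic content of the theorem). Letting $\nu$ concentrate on two points $a,b$ in (6), inequality (1) yields

$$\|S(a)-S(b)\|^2\le(S(a)-S(b))^T(a-b) \tag{7}$$

for every contraction $S$ that is the gradient of a convex function on $\mathbb R^d$ (see Appendix A.2). This is the theorem of Baillon and Haddad (1977) in $\mathbb R^d$, so any proof of (1) also proves that theorem. The single analytic step in our proof is the textbook argument for (7).

Papp and Sherlock (2022, Lemma 1 and Corollary 3) use the Lipschitz condition on all of $\mathbb R^d$, as we do. Imposing it only on the support would make (1) false.

**Proposition 2** (Contraction on the support is insufficient). *There are compactly supported continuous distributions $\mu,\nu$ on $\mathbb R^2$ such that (1) fails at $n=1$, although the optimal transport map from $\nu$ to $\mu$ is the gradient of a differentiable convex function on $\mathbb R^2$ and is a contraction on the support of $\nu$.*

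## 3 Discussion

### 3.1 General remarks

We compare the proofs by what a reader must verify, including the results that they cite.

For (1), Papp and Sherlock (2022, Appendix B.1) use Brenier's theorem to identify the potential of $S^{-1}$ with the conjugate $\varphi^*$. They quote the duality between smoothness and strong convexity to conclude that the displacement $S^{-1}(x)-x$ is the gradient of a convex function. They then transport $\mu$ to the law of this displacement, apply Brenier's theorem again, and bound the bias in this auxiliary problem by Kantorovich duality. A second calculation gives (2).

The stability argument, in the form given by Balakrishnan and Manole (2025, Lemma 1 and Section 3), writes the suboptimality of $\varphi$ in the empirical semi-dual problem as a Bregman divergence of $\varphi^*$, integrated against the optimal empirical coupling. Strong convexity of $\varphi^*$ bounds this from below. Taking expectations, and comparing the resulting coupling with the best matching of two $\mu$-samples, leads to (1).

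| Ingredient | Original proof | Stability route | Appendix A.1 |
|---|---|---|---|
| Convex conjugate and inverse map | used | used | not used |
| Kantorovich duality | used | used, as the semi-dual | not used |
| Transport to the law of the displacement | used | not used | not used |
| Analytic input | cited duality theorem | cited duality theorem | Taylor inequality (8), proved |
| Inequality (2) | second calculation | not derived | same calculation as (1) |

Two choices account for the saving. Firstly, the points of a $\mu$-sample are written as $S(y')$ from the outset. The information carried by the strong convexity of $\varphi^*$ is then the left half of (4), which can be stated and proved without constructing $\varphi^*$. Secondly, the two sides of (4) involve different squared distances. Two-sided stability bounds compare the divergence with multiples of a single squared distance, which takes two curvature conditions, whereas one condition gives both sides of (4).

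### 3.2 Additional related work

The middle expression in (4) is twice the Bregman divergence of $\varphi$. Both bounds on it, and the device of taking one gradient step to obtain the lower bound, are in Nesterov (2004, Theorem 2.1.5). That transport with a Bregman cost is a recentered quadratic transport problem is also known; see Carlier and Jimenez (2007) and Kainth et al. (2023). Pal (2024) uses the corresponding divergence to study entropic costs. Subtracting row and column constants from a cost matrix goes back at least to Kuhn (1955).

Realizing samples through the optimal coupling is already a step in Papp and Sherlock (2022), who do so for two of their three samples. Kato and Wang (2026) draw two independent samples from an optimal coupling, and average the two cross-matchings, to bound empirical transport costs from above.

### 3.3 Further work

Corollary 1 bounds the unregularized distance by regularized estimators. We have not addressed the version in which the population quantity is regularized too. For other ground costs, the averaging step of the proof carries over, so the remaining task is to find natural conditions that give an analogue of (4).

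## A Proofs

### A.1 Main results

*Proof of Theorem 1.* Let $S=\nabla\varphi$ be as in Definition 1, and put $h(y)=\|y\|^2-2\varphi(y)$.

**The pointwise bound.** Fix $y'$, and let

$$g(y)=\|y-S(y')\|^2-\left\{\|y'-S(y')\|^2+h(y)-h(y')\right\}.$$

Then $g(y')=0$ and $\nabla g(y)=2(S(y)-S(y'))$. The function $g$ differs from $2\varphi$ by an affine function, so it is convex. Its gradient vanishes at $y'$, so $g\ge0$. Since $\nabla g$ is 2-Lipschitz, for all $w,v\in\mathbb R^d$,

$$0\le g(w+v)=g(w)+\int_0^1\nabla g(w+tv)^Tv\,dt\le g(w)+\nabla g(w)^Tv+\|v\|^2. \tag{8}$$

Taking $w=y$ and $v=S(y')-S(y)$ gives $g(y)\ge\|S(y)-S(y')\|^2$. Taking $w=y'$ and $v=y-y'$ gives $g(y)\le\|y-y'\|^2$. This proves (4).

**Averaging.** Let $Y=(Y_1,\dots,Y_n)$ and $Y'=(Y_1',\dots,Y_n')$ consist of $2n$ independent draws from $\nu$. Apply (4) to $(Y_i,Y_j')$, multiply by $P_{ij}$ and sum over $i,j$. As the rows and columns of $P$ sum to $1/n$, the braces contribute

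$$R=\frac1n\sum_{i=1}^n\left\{\|Y_i'-S(Y_i')\|^2+h(Y_i)-h(Y_i')\right\},$$

whatever $P$ is. Minimizing each of the three expressions over $P$ gives

$$W_2^2(S(Y),S(Y'))\;\le\;W_2^2(Y,S(Y'))-R\;\le\;W_2^2(Y,Y'). \tag{9}$$

The function $h$ has a Lipschitz gradient, so it grows at most quadratically and is $\nu$-integrable. Its terms therefore cancel in expectation, and $\mathbb ER=W_2^2(\mu,\nu)$ by the optimality of $S$. The three distances in (9) compare independent samples from $(\mu,\mu)$, $(\nu,\mu)$ and $(\nu,\nu)$ respectively, and have finite means by Assumption 1. Taking expectations gives (5).

The left inequality in (5) is (1). The right inequality, with $\mu$ and $\nu$ exchanged, is (2). $\square$

*Proof of Corollary 1.* In the averaging step, add $\varepsilon\sum_{i,j}P_{ij}\log(n^2P_{ij})$ to all three expressions before minimizing over $P$. This gives (9) with $C_\varepsilon$ in place of $W_2^2$, and with the same $R$. The added term is bounded, so expectations can be taken as before. $\square$

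### A.2 The role of the contractive assumption

In this subsection only, we use the following part of Brenier's theorem (Villani, 2003, Theorem 2.12). If $\nu$ is continuous, $\varphi$ is convex, $\nabla\varphi$ pushes $\nu$ forward to $\mu$, and both distributions have finite second moments, then $\nabla\varphi$ is the optimal transport map from $\nu$ to $\mu$.

*Proof of Proposition 1.* The difference in question is

$$\mathbb E\|Y-X'\|^2-\mathbb E\|Y-X\|^2-\mathbb E\|X-X'\|^2.$$

Since $X$ and $X'$ have the same law, the first two terms together equal $2\,\mathbb E[Y^T(X-X')]$. By the symmetry between $Y$ and $Y'$, this is $\mathbb E[(Y-Y')^T(X-X')]$. $\square$

*Details for Remark 2.* We derive (7) using (1) for continuous distributions only. Let $B$ be uniform on $\{a,b\}$, and let $G$ be an independent standard Gaussian vector. For $\delta\in(0,1)$, put $Y_\delta=B+\delta G$ and $S_\delta(y)=(1-\delta)S(y)+\delta y$.

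The map $S_\delta$ is a contraction and the gradient of a convex function. Since $S$ is monotone, $\|S_\delta(y)-S_\delta(y')\|\ge\delta\|y-y'\|$. Preimages of null sets under $S_\delta$ are thus null, and $S_\delta(Y_\delta)$ has a continuous law. By Brenier's theorem, (1) applies to the laws of $Y_\delta$ and $S_\delta(Y_\delta)$, so (6) is non-negative for them. As $\delta\to0$, the pair $(Y_\delta,S_\delta(Y_\delta))$ converges in mean square to $(B,S(B))$, and (6) converges to

$$\tfrac12\left[(S(a)-S(b))^T(a-b)-\|S(a)-S(b)\|^2\right].$$

This limit is non-negative, which is (7). $\square$

*Proof of Proposition 2.* Let $e=(1,0)^T$, $u=(1/4,1/2)^T$ and $r=1/20$. Let $\xi$ be a uniform random sign, and let $V$ be independent of $\xi$ and uniform on the disc of radius $r$ about the origin. Take $\nu$ and $\mu$ to be the laws of

$$Y=\xi e+V\quad\text{and}\quad X=\xi u+V.$$

The map $Y\mapsto X$ translates each of the two discs that support $\nu$. Points in different discs are at least $2-2r$ apart, and their images are at most $2\|u\|+2r<2-2r$ apart. The map is therefore a contraction on the support of $\nu$.

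To construct its potential, let $H(t)=t^2/2$ for $|t|\le r$ and $H(t)=r|t|-r^2/2$ otherwise. Define

$$f_\pm(y)=\pm u^Ty+H(\|y\mp e\|),\qquad m(s,t)=\frac{s+t}{2}+\frac{H(s-t)}{2r}.$$

These functions are convex and continuously differentiable, and $m$ is non-decreasing in each argument. Hence $\varphi=m(f_+,f_-)$ is convex and differentiable.

Since $H$ is $r$-Lipschitz, on the disc about $\pm e$ we have $f_\pm-f_\mp\ge1/2-4r>r$. Also, $m(s,t)=\max(s,t)-r/4$ whenever $|s-t|\ge r$. On that disc, therefore, $\nabla\varphi(y)=\nabla f_\pm(y)=\pm u+(y\mp e)$. Thus $X=\nabla\varphi(Y)$, and the map is optimal by Brenier's theorem.

Finally, $(Y-Y')-(X-X')=(\xi-\xi')(e-u)$, so (6) equals

$$\mathbb E\left[(\xi-\xi')^2\right]u^T(e-u)=2\left(\tfrac14-\tfrac5{16}\right)=-\tfrac18<0.$$

By Proposition 1, inequality (1) fails. $\square$
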